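# HOW MANY QUESTIONS LEAD TO COMPLETE KNOWLEDGE: A SHORT PROOF FOR THE DEMPSTER-SHAFER CASE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Suppose that our knowledge about a repeated event with finitely many outcomes is given by Dempster-Shafer masses on nonempty sets. Chokr and Kreinovich showed that the number of binary questions per event needed to learn all the outcomes tends to the largest entropy of a distribution consistent with these masses.

We give a short, self-contained proof of their theorem in its full generality. One property of the optimal distribution, obtained by moving a little mass between two outcomes, yields both the upper and the lower bound. Apart from elementary calculus, the only tool is Bernoulli's law of large numbers. No factorials appear, and sequences are never sorted by their outcome frequencies.

*Keywords:* complexity of knowledge acquisition, Dempster-Shafer formalism, maximum entropy.

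## 1. A SHORT INTRODUCTION TO THE PROBLEM

**Missing knowledge can be measured in questions.** An expert seldom tells us exactly what will happen. We can judge how much is left unsaid by counting the yes-no questions that remain to be asked. For the Dempster-Shafer (DS) formalism, the Main Theorem of Chokr and Kreinovich (1994) identifies this number, per event and in the limit, with a maximum of Shannon's entropy. See Kreinovich and Xiang (2010) for a survey of this approach, and Meyerowitz et al. (1994) and Vu et al. (2026) for ways to compute the maximum.

**The known proof counts sequences class by class.** It groups sequences by their outcome frequencies, estimates each group by Stirling's formula, and passes to the limit in the largest group. This technique is now called the *method of types* (Cover and Thomas, 2006, Chapter 11). Palaiyanur et al. (2011, Theorem 3.1) also use types for a closely related coding theorem, in which an adversary picks each symbol from a random set.

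**What we do instead.** We give each sequence its probability under the maximum entropy distribution. No consistent sequence has a probability that is too small, so there cannot be too many of them. A random experiment produces beginnings of consistent sequences whose probabilities are not too large, so there cannot be too few.

**Where the ideas come from.** Counting sequences through their probabilities goes back to Shannon (1948). The use of one optimal distribution against a whole convex family appears in Topsøe (1979) for coding and in Csiszár (1984) for large deviations. Our upper bound is of this kind. The optimality property that we need is known from load balancing (Hajek, 1990), and padding a word to a prescribed composition is a familiar coding device. Our contribution is to combine these ideas so that the balancing property gives both halves of the theorem. The proof does not rely on any of the cited results.

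**The paper is arranged** as follows. Section 2 explains the idea, and Section 3 gives the definitions and statements. Section 4 compares our argument with the earlier ones. The proofs are in Section 5, which depends only on Section 3.

## 2. SHANNON'S COUNTING ARGUMENT REVISITED

**The simplest case: known probabilities.** Let outcome $j$ have probability $q_j$. A sequence of $N$ independent outcomes in which each $j$ occurs $Nq_j$ times has probability $\prod_j q_j^{Nq_j}=2^{-NS}$, where $S$ is the entropy. Sequences with nearly these frequencies carry almost all the probability, so there are roughly $2^{NS}$ of them.

**What changes in the DS case: an example.** Let the outcomes be 1, 2, 3. An expert gives mass $1/2$ to $E_1=\{1\}$ and mass $1/2$ to $E_2=\{1,2,3\}$. To maximize the entropy, we divide the second mass equally between 2 and 3. This gives $q=(1/2,1/4,1/4)$ and $S=3/2$.

Consistent sequences now have very different frequencies; even $1,1,\dots,1$ is consistent. However, an outcome from $E_1$ has probability $1/2$, and an outcome from $E_2$ has probability *at least* $1/4$. So a sequence with half of its terms assigned to each statement has probability at least $(1/2)^{N/2}(1/4)^{N/2}=2^{-NS}$. Equality holds if we use, for each statement, only the outcomes that received some of its mass. We will see that this is so for every DS knowledge.

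## 3. THE DEMPSTER-SHAFER CASE

The definitions are those of Chokr and Kreinovich (1994). All logarithms are binary, and $0\log 0=0$.

**Definitions.** Fix a real number $k>0$ and a set $W=\{1,\dots,n\}$ of *outcomes*. A *DS knowledge* consists of nonempty sets $E_1,\dots,E_p\subseteq W$, called *statements*, and *masses* $m_i\ge 0$ with $\sum_i m_i=1$.

A *result of $N$ events* is a sequence $r=(r_1,\dots,r_N)\in W^N$. It is *consistent* with the knowledge if each position $t$ can be given a *label* $s_t\in\{1,\dots,p\}$ so that $r_t\in E_{s_t}$ and, for every $i$, the number $h_i$ of positions labeled $i$ satisfies

$$|h_i-Nm_i|\le k\sqrt{m_i(1-m_i)N}.\tag{1}$$

Let $N_{cons}(N)$ be the number of consistent results. The *number of questions* is $Q(N)=\lceil\log N_{cons}(N)\rceil$, and the *complexity of knowledge acquisition* is $\lim_{N\to\infty}Q(N)/N$.

**Definitions.** An *allocation* is an array $z_{ij}\ge0$ such that $\sum_j z_{ij}=m_i$, and $z_{ij}=0$ for $j\notin E_i$. Its column sums $q_j=\sum_i z_{ij}$ form a distribution on $W$, which is called *consistent* with the knowledge. The *entropy* $S$ of the knowledge is the maximum of $-\sum_j q_j\log q_j$ over all allocations.

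*Comments.* 1. The positions labeled $i$ form the set called $H_i$ in the original paper.

2. The maximum is attained, since the function is continuous and the allocations form a nonempty compact set.

3. Nonemptiness of the statements is the usual DS convention. An empty statement of positive mass would admit no allocation and leave $S$ undefined.

**MAIN THEOREM** (Chokr and Kreinovich). *For every DS knowledge and every $k>0$, the limit of $Q(N)/N$ exists and equals $S$.*

The same argument also bounds the speed of convergence.

**PROPOSITION.** *For a fixed DS knowledge and a fixed $k>0$, we have $Q(N)=NS+O(\sqrt N)$ as $N\to\infty$.*

## 4. MOST OF THE USUAL STEPS CAN BE DROPPED, BUT ONE NEEDS CARE

**What is dropped.** Written out in full, a proof by types has to:

1) describe the consistent frequency vectors by integer $p\times n$ tables;

2) estimate, from both sides, the number of sequences with each frequency vector;

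3) bound the number of these vectors;

4) show that their limit points are consistent distributions;

5) approximate an optimal allocation by admissible integer tables.

The textbook version of the method avoids Stirling's formula in item 2, at the price of a separate estimate (Cover and Thomas, 2006, Theorem 11.1.3). The other items remain. Quoting Sanov's theorem only moves the counting into the quoted result.

Our proof needs none of items 1–4. In place of item 5, it rounds the $p$ numbers $Nm_i$, and it does not have to track how the rounding changes the entropy. What it adds is a one-variable derivative and one use of the law of large numbers.

**Can't we get the lower bound directly from Shannon's theorem?** A comment after the original Main Theorem suggests that a result within $k$ standard deviations of a consistent distribution is itself consistent. With the same $k$ on both sides, this can fail.

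Take $E_1=\{1,2\}$, $E_2=\{3,4\}$, equal masses, $k=2$ and $N=48$. The outcome counts $(18,18,6,6)$ are within two standard deviations of those expected under the uniform distribution. But they force $h_1=36$, while (1) requires $h_1\le30$.

For this reason, we stop our random experiment a little early and use the remaining positions to satisfy (1). This works however small $k$ is.

## 5. PROOFS

**Proof of the Main Theorem.** If $m_i=0$, then $h_i=0$ in (1), and row $i$ of every allocation vanishes. So we may assume that all masses are positive. Fix an allocation $z$ whose column sums $q_j$ have entropy $S$. For each $i$, and for a sequence of outcomes $r$ of any length, put

$$a_i=\min_{j\in E_i}q_j,\qquad q(r)=\prod_t q_{r_t}.$$

**Step 1: each mass goes only to the least probable outcomes of its statement.** That is,

$$z_{ij}>0\quad\Longrightarrow\quad q_j=a_i.\tag{2}$$

Otherwise $q_l<q_j$ for some $l\in E_i$. Move an amount $\delta$ from $z_{ij}$ to $z_{il}$. For small $\delta>0$ we still have an allocation, and the derivative of its entropy with respect to $\delta$ is $\log\frac{q_j-\delta}{q_l+\delta}>0$. This contradicts maximality.

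Every row of $z$ has a positive entry, so (2) gives $0<a_i\le1$. It also gives $S=-\sum_{i,j}z_{ij}\log q_j=-\sum_i m_i\log a_i$, that is,

$$\prod_i a_i^{m_i}=2^{-S}.\tag{3}$$

From now on, fix $0<\varepsilon<1/2$ and let $N$ be sufficiently large.

**Step 2: the upper bound.** Condition (1) implies $h_i\le(1+\varepsilon)Nm_i$. Hence, by (3), every consistent result has

$$q(r)\ge\prod_i a_i^{h_i}\ge2^{-(1+\varepsilon)NS}.$$

The numbers $q(r)$, $r\in W^N$, add up to 1. Therefore $N_{cons}(N)\le2^{(1+\varepsilon)NS}$.

**Step 3: the lower bound.** Draw $M=\lfloor(1-\varepsilon)N\rfloor$ independent label-outcome pairs $(s_t,r_t)$, each equal to $(i,j)$ with probability $z_{ij}$. Only pairs with $z_{ij}>0$ are drawn, so $r_t\in E_{s_t}$. A given sequence $r\in W^M$ appears with probability $q(r)$, and each label equals $i$ with probability $m_i$.

Call the draw *good* if the numbers $c_i$ of labels equal to $i$ satisfy

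$$(1-2\varepsilon)Nm_i\le c_i\le Nm_i\quad\text{for all }i.$$

By the law of large numbers, $c_i/N\to(1-\varepsilon)m_i$ in probability, so the draw is good with probability at least $1/2$. Thus the set $R\subseteq W^M$ of outcome sequences of good draws has $\sum_{r\in R}q(r)\ge1/2$. By (2) and (3), the outcome sequence of any good draw has

$$q(r)=\prod_i a_i^{c_i}\le2^{-(1-2\varepsilon)NS}.$$

Therefore $|R|\ge2^{(1-2\varepsilon)NS-1}$.

Each $r\in R$ is the beginning of a consistent result. Indeed, round the numbers $Nm_i$ up or down to integers $h_i$ with sum $N$. These satisfy (1), because its right side tends to infinity unless $m_i=1$, in which case $h_i=N$. In a good draw that produces $r$, we have $c_i\le\lfloor Nm_i\rfloor\le h_i$. So we can append, for each $i$, exactly $h_i-c_i$ outcomes from $E_i$ with label $i$. Results with different beginnings are different, hence $N_{cons}(N)\ge|R|$.

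Together, the two bounds give

$$(1-2\varepsilon)NS-1\le Q(N)\le(1+\varepsilon)NS+1\tag{4}$$

for all large $N$. Since $\varepsilon$ is arbitrarily small, $Q(N)/N\to S$. Q.E.D.

**Proof of the Proposition.** Again discard the zero masses. Let $\mu=\min_i m_i$, and take

$$\varepsilon=\frac{k+\sqrt{8p}}{\sqrt{\mu N}},$$

which is less than $1/2$ for large $N$. The preceding proof used the fact that $\varepsilon$ is fixed in only two places, and we check both.

In Step 2, the inequality $h_i\le(1+\varepsilon)Nm_i$ still holds, since $k\sqrt{m_iN}\le\varepsilon Nm_i$.

In Step 3, we have $\varepsilon N\ge2$, so $(1-3\varepsilon/2)N\le M\le(1-\varepsilon)N$. The draw is therefore good whenever $|c_i-Mm_i|\le\varepsilon Nm_i/2$ for all $i$. Each $c_i$ has mean $Mm_i$ and variance at most $Nm_i$. By Chebyshev's inequality, the draw fails to be good with probability at most

$$\sum_i\frac{4}{\varepsilon^2Nm_i}\le\frac{4p}{\varepsilon^2N\mu}\le\frac12.$$

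So (4) holds with this $\varepsilon$ for all large $N$, and $|Q(N)-NS|\le2\varepsilon NS+1=O(\sqrt N)$. Q.E.D.
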